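# Cheeger Inequalities for Directed Graph Clustering with Optimal Dependence on the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheeger's inequality is the basic worst-case guarantee for spectral clustering. Its counterpart for Hermitian Laplacians, which are used to find $k$ cyclically ordered clusters in a directed graph and to solve Max-2-Lin$(k)$, loses a factor of $k$. Li, Sun and Zanetti asked whether a different Laplacian can do better. In this paper, we settle this question. For Max-2-Lin$(k)$, no fixed local Laplacian improves the factor $k$, while an instance-dependent traceless potential reduces it to $\sqrt{\log k}$. For directed graphs the dependence on $k$ disappears: an eigenvalue $\lambda$ yields a partial clustering with error $O(\sqrt{\lambda\log(2/\lambda)})$. Both bounds are cases of one inequality for synchronization over a finite group, which is tight up to absolute constants for every group and every set of measurements. The accompanying algorithm is optimal up to a constant factor under the Unique Games Conjecture. We also show that a single Hermitian eigenvector gives a $k$-free bound for directed graphs once its phase is adapted to the noise level, and that the best exponent in that case is $1/4$.

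## 1 Introduction

Spectral clustering is a standard tool of unsupervised learning. For undirected graphs, its justification does not require a generative model. Cheeger's inequality turns an eigenvalue $\lambda$ into a cluster of conductance $O(\sqrt\lambda)$ on every input.

In directed networks, clusters are often defined by the orientation of the edges between them. Trade, migration and food webs contain groups $\mathcal C_0,\mathcal C_1,\dots$ such that most edges lead from one group to the next. The usual spectral approach represents each edge by a complex phase and clusters an eigenvector of the resulting Hermitian matrix [6, 8, 13, 20]. For $k$ clusters, the standard phase is $e^{2\pi i/k}$.

The worst-case guarantee for this approach deteriorates with $k$. Lange et al. [14] and Li, Sun and Zanetti [16] proved Cheeger inequalities under which the proportion of misplaced edges is $O(k\sqrt\lambda)$. This is vacuous unless $\lambda\ll k^{-2}$. Li, Sun and Zanetti work with the more general Max-2-Lin$(k)$ problem, in which each edge prescribes its own cyclic shift. They observe that their Laplacian needs the factor $k$, and ask whether a different Laplacian has a Cheeger inequality with smaller dependence on $k$. As a candidate, they propose the $k$-th smallest eigenvalue of the label-extended graph. We answer both questions, and our contributions are as follows.

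*A Laplacian with an adaptive potential (Section 3).* The factor $k$ is unavoidable for Max-2-Lin$(k)$ if the Laplacian is built from fixed quadratic forms on the edges, and the proposed $k$-th eigenvalue gives no Cheeger inequality (Theorem 1). We therefore add a traceless potential, chosen to maximize the smallest eigenvalue.

*An optimal Cheeger inequality (Section 4).* For the resulting eigenvalue $\lambda^\star$, the error is $O(\sqrt{\lambda^\star\log k})$ for Max-2-Lin$(k)$ and $O(\sqrt{\lambda^\star\log\min\{k,2/\lambda^\star\}})$ for directed graphs. Both follow from a formula that covers every finite group and measurement set (Theorem 2). The formula is attained by an algorithm (Theorem 3) and is tight in every case (Theorem 4).

*A single-eigenvector guarantee independent of $k$ (Section 5).* For directed graphs, adapting only the phase gives error $O(\Lambda^{1/4})$, where $\Lambda$ is the largest bottom eigenvalue over the $k$-th roots of unity. This exponent is optimal (Theorem 5).

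**Related work.** Cheeger inequalities for signed graphs and connection Laplacians are due to Trevisan [19] and Bandeira, Singer and Spielman [1]. The analyses of directed spectral clustering in [13, 20] give recovery guarantees under a spectral gap, which we do not assume. A Hermitian matrix whose phase depends on the noise level is used in [21] for a two-community directed block model. Optimizing an eigenvalue over zero-sum diagonal corrections goes back to Delorme and Poljak [7], and optimized eigenvalues give Cheeger inequalities for directed conductance in [15].

Our problems are special cases of Unique Games. If the optimal error is $\varepsilon$, known algorithms achieve $O(\sqrt{\varepsilon\log k})$ [3], $O(\varepsilon\sqrt{\log n\log k})$ [5] and $O(\varepsilon\log n)$ [10] on $n$ vertices. Under the Unique Games Conjecture [11], the first bound is optimal when all cyclic shifts are allowed [12]. Raghavendra [18] shows that a semidefinite program is conditionally optimal for each fixed constraint set, without giving its error curve explicitly.

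We use Gaussian threshold rounding as in [3, 5], a discretized geometric example as in [9], and the reduction framework of [12]. What we add is the restriction of labels to an almost invariant set, together with a converse showing that this is the only possible saving. To our knowledge, the resulting guarantee for cyclic clustering is the first that tends to zero with $\varepsilon$ uniformly in both $n$ and $k$.

## 2 Preliminaries

Let $G=(\mathcal V,\mathcal E,w)$ be a finite directed graph with positive edge weights and no isolated vertices. Parallel edges and loops are allowed. The degree $d_u$ is the total weight of the edges at $u$, with loops counted twice, and $\mathrm{vol}(U)=\sum_{u\in U}d_u$. In a sum over edges $e$, the tail of $e$ is $u$ and its head is $v$. Logarithms are natural. Appendix A summarizes the notation.

### 2.1 Cyclic clustering and group synchronization

Let $\Gamma$ be a group of order $k\ge2$, and let $S\subseteq\Gamma$ contain an element other than the identity. Each edge carries a *measurement* $s_e\in S$. A *partial labelling* is a map $\sigma:U\to\Gamma$ with $\emptyset\ne U\subseteq\mathcal V$.

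An edge is *satisfied* if both endpoints lie in $U$ and $\sigma_v=s_e\sigma_u$. It is *bad* if it has an endpoint in $U$ and is not satisfied. Writing $\mathrm{bad}(\sigma)$ for the weight of the bad edges, define

$$
\phi(G)=\min_{\sigma:U\to\Gamma}\frac{\mathrm{bad}(\sigma)}{\mathrm{vol}(U)},
\qquad
\mathrm{err}(G)=\min_{\sigma:\mathcal V\to\Gamma}\frac{\mathrm{bad}(\sigma)}{w(\mathcal E)} .
$$

Then $\phi\le\mathrm{err}/2\le1/2$. Two cases are of particular interest.

- **Directed graph clustering:** $\Gamma=\mathbb Z_k$ and $S=\{1\}$. An edge is satisfied if it leads from a cluster to the next one. Clusters may be empty.
- **Max-2-Lin$(k)$:** $\Gamma=S=\mathbb Z_k$. This is also known as joint alignment from pairwise differences [4]. Here $\phi$ is the imperfectness ratio of [16], up to an absolute constant factor.

For $\Gamma=\mathbb Z_k$ and $\omega=e^{2\pi i/k}$, the normalized Hermitian Laplacian $\mathcal L_j$ at frequency $j\in\mathbb Z_k$ has smallest eigenvalue

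$$
\lambda_j(G)=\min_{x\in\mathbb C^{\mathcal V}\setminus\{0\}}
\frac{\sum_e w_e|x_v-\omega^{js_e}x_u|^2}{\sum_u d_u|x_u|^2}.
$$

Put $\Lambda(G)=\max_j\lambda_j(G)$. The vector equal to $\omega^{j\sigma_u}$ on $U$ and zero elsewhere shows that $\Lambda\le4\phi$.

### 2.2 The isoperimetric profile

For a nonempty set $F\subseteq\Gamma$, which we call a *window*, let $\delta_s(F)=|sF\setminus F|/|F|$. For a distribution $\nu$ on $S$, let $\delta_\nu(F)=\mathbb E_{s\sim\nu}\delta_s(F)$. Windows with small $\delta_\nu$ are the Følner sets of group theory. Our bounds are expressed through

$$
\Psi(\varepsilon)=\max_\nu\ \min_F\Big\{\delta_\nu(F)+\sqrt{\varepsilon\log|F|}\Big\},
\qquad 0\le\varepsilon\le1. \tag{1}
$$

This function is nondecreasing and depends only on $(\Gamma,S)$. It satisfies

$$
\sqrt{\varepsilon\log2}\le\Psi(\varepsilon)\le1,
\qquad
\Psi(\varepsilon/2)\ge\Psi(\varepsilon)/\sqrt2. \tag{2}
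$$

For the first inequality, concentrate $\nu$ on a non-identity element. For the second, take $|F|=1$. The third is immediate from (1).

## 3 Methodology: Laplacians with an adaptive potential

### 3.1 The limits of fixed Laplacians

Let $\Gamma=\mathbb Z_k$. A *local Laplacian* $q$ specifies a dimension $h$ and, for each $s\in S$, a positive semidefinite Hermitian form $q_s$ on $\mathbb C^h\oplus\mathbb C^h$, normalized so that $q_s(0,y)\le\|y\|^2$. Its smallest eigenvalue is

$$
\lambda_q(G)=\min_{x\ne0}\frac{\sum_e w_e\,q_{s_e}(x_u,x_v)}{\sum_u d_u\|x_u\|^2}.
$$

We require $\lambda_q(G)=0$ whenever $\mathrm{err}(G)=0$, as any Cheeger inequality does. The connection Laplacian of any unitary representation is an example.

**Theorem 1 (Fixed Laplacians).** *Let $\Gamma=\mathbb Z_k$.*

*(a) For every local Laplacian $q$ there is a frequency $j$ such that $\lambda_q(G)\le\lambda_j(G)$ for all $G$.*

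*(b) For $S=\mathbb Z_k$ there is an instance with $\phi=1/4$ and $\Lambda\le\pi^2/(2k^2)$. The $k$-th smallest eigenvalue of its label-extended Laplacian, defined in (3), is zero.*

The proof is in Appendix B. On this instance $\phi\ge k\sqrt{\lambda_q}/9$ for all local Laplacians simultaneously. Choosing the best one after seeing the graph therefore does not help.

### 3.2 The adaptive eigenvalue

The label-extended Laplacian $L$ acts on $\mathbb R^{\mathcal V\times\Gamma}$ through

$$
x^TLx=\sum_e w_e\sum_{a\in\Gamma}(x_{u,a}-x_{v,s_ea})^2,
\qquad
\mathcal L=D^{-1/2}LD^{-1/2}, \tag{3}
$$

where $D=\bigoplus_u d_uI_k$. A *potential* is a block-diagonal real symmetric matrix $W=\bigoplus_uW_u$ with $\mathrm{Tr}\,W_u=0$ for every $u$. We define

$$
\lambda^\star(G)=\max_W\ \lambda_{\min}(\mathcal L+W).
$$

This is the value of a semidefinite program. To state its dual, call an orthonormal family $(f_{u,a})_{a\in\Gamma}$ a *frame* at $u$. Given frames in a common Euclidean space, put

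$$
\varepsilon_e=\frac1k\sum_{a\in\Gamma}\big(1-\langle f_{u,a},f_{v,s_ea}\rangle\big).
$$

**Lemma 1.** *We have*

$$
\lambda^\star=\min\sum_e w_e\Big[(\sqrt{m_u}-\sqrt{m_v})^2+2\sqrt{m_um_v}\,\varepsilon_e\Big], \tag{4}
$$

*where the minimum is over frames and masses $m_u\ge0$ with $\sum_ud_um_u=1$.*

### 3.3 A multi-frequency interpretation

For $\Gamma=\mathbb Z_k$, averaging over global shifts shows that each $W_u$ may be taken circulant. The Fourier transform then splits $\mathcal L+W$ into matrices $\mathcal L_j+W^{(j)}$, where the $W^{(j)}$ are real, diagonal and sum to zero.

The obstruction in Theorem 1(b) is that different frequencies have their bottom eigenvectors on different parts of the graph. The potential removes this obstruction. In (4), all frequencies must share the same vertex masses.

## 4 Spectral relaxation: Algorithm and error analysis

### 4.1 Clustering algorithm

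**Relaxation step.** Solve (4) to obtain masses and frames.

**Projection step.** Fix a window $F$ of size $r$, and define $\tau\ge0$ by $\mathbb P(N(0,1)>\tau)=1/(2r)$. Draw a standard Gaussian vector $Z$ and a uniform $g\in\Gamma$, and set

$$
T_u=\{a\in Fg:\langle Z,f_{u,a}\rangle>\tau\}. \tag{5}
$$

For a threshold $t>0$, give $u$ the label $a$ if $m_u>t$ and $T_u=\{a\}$.

A small window reduces the loss from Gaussian rounding, while a large window is needed to be almost invariant under the measurements. The profile (1) balances these two costs. To label every vertex, we use equal masses and repeat the projection.

> **Algorithm 1 (Windowed clustering).**
> 1. Find frames minimizing $\hat\varepsilon=\sum_ew_e\varepsilon_e/w(\mathcal E)$.
> 2. Let $\nu$ be the law of $s_e$ for an edge drawn proportionally to its weight. Choose $F$ minimizing $\delta_\nu(F)+\sqrt{\hat\varepsilon\log|F|}$.
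> 3. Draw the sets (5) in independent rounds. Label each $u$ by the element of $T_u$ in the first round with $|T_u|=1$.

For a fixed group, the algorithm runs in expected polynomial time. For directed graph clustering, Step 2 only needs to examine intervals, so the time is also polynomial in $k$.

### 4.2 Error analysis

The analysis has three parts, with full details in Appendices C and D.

- **Gaussian boundary.** Lemma 3 bounds, from both sides, the probability that a threshold separates two correlated Gaussians.
- **Rounding one edge.** Lemma 4 splits the failure probability into a window term and a Gaussian term.
- **Converse.** Lemma 5 extracts a window from the label frequencies of any good labelling.

**Theorem 2 (Cheeger inequality).** *For every $(\Gamma,S)$ and every instance,*

$$
\tfrac12\lambda^\star(G)\le\phi(G)\le13\,\Psi(\lambda^\star(G)).
$$

**Theorem 3 (Error of Algorithm 1).** *Algorithm 1 labels every vertex, and the expected fraction of edge weight that it violates is at most $11\,\Psi(\mathrm{err}(G))$.*

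**Theorem 4 (Optimality).** *Fix any $(\Gamma,S)$.*

*(a) For every $\varepsilon\in(0,1]$ there is an instance with $\lambda^\star\le\varepsilon$ and $\phi\ge\Psi(\varepsilon)/75$.*

*(b) Assume the Unique Games Conjecture. For every fixed $\varepsilon\in(0,10^{-4}]$, it is NP-hard to distinguish $\mathrm{err}(G)\le\varepsilon$ from $\mathrm{err}(G)\ge\Psi(\varepsilon)/75$.*

Theorem 4(b) is the only conditional result in this paper. We now evaluate the profile in our two main cases.

**Corollary 1.** *Let $\varepsilon\in(0,1]$. If $S=\Gamma$, then $\Psi(\varepsilon)=\Theta(\min\{1,\sqrt{\varepsilon\log k}\})$. For directed graph clustering,*

$$
\Psi(\varepsilon)=\Theta\Big(\sqrt{\varepsilon\log\min\{k,2/\varepsilon\}}\Big).
$$

*All implied constants are absolute.*

The first case answers the question of [16]: the factor $k$ becomes $\sqrt{\log k}$, and this is tight. For Max-2-Lin$(k)$, Theorems 3 and 4(b) recover the known bounds of [3, 12]. The second case shows that directed graph clustering is easier than Max-2-Lin$(k)$ when $k$ is large.

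The directed result also covers path-like flows with an unrestricted number of layers. Suppose some $\sigma:\mathcal V\to\mathbb Z$ has $\sigma_v=\sigma_u+1$ on all but an $\varepsilon$ fraction of the edge weight. Run Algorithm 1 with $k=\lceil2/\varepsilon\rceil$, and cut the resulting cycle of clusters at its lightest link. The cut costs at most $1/k$, so we obtain a layering with expected error $O(\sqrt{\varepsilon\log(2/\varepsilon)})$.

More generally, consider any family of pairs $(\Gamma,S)$. By (1), $\Psi(\varepsilon)\to0$ uniformly over the family if and only if, for every $\delta>0$, there is an $r$ such that every member and every $\nu$ admit a window with $|F|\le r$ and $\delta_\nu(F)\le\delta$. By Theorems 2 and 4(a), this uniform Følner condition characterizes the families for which $\lambda^\star$ has a Cheeger inequality independent of the group.

## 5 A single-eigenvector algorithm

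We now restrict to directed graph clustering and ask what can be achieved without a potential.

**Lemma 2.** *Let $\theta=2\pi j/k\in(0,\pi]$. A bottom eigenvector of $\mathcal L_j$ can be rounded in polynomial time to a partial labelling with*

$$
\frac{\mathrm{bad}(\sigma)}{\mathrm{vol}(U)}\le\frac{\theta}{4\pi}+\frac{7\sqrt{\lambda_j}}{\theta}.
$$

*For $j=1$, the first term can be omitted.*

The standard choice $j=1$ places consecutive clusters so close together that little noise is needed to confuse them. A larger phase separates them, at the cost of cutting the circle once. Balancing the two terms sets the phase to the fourth root of the noise level.

**Theorem 5 (Adaptive phase).** *For directed graph clustering with any $k\ge2$, the following hold.*

*(a) Every graph satisfies $\Lambda/4\le\phi\le\min\{2k\sqrt\Lambda,\ 8\Lambda^{1/4}\}$.*

*(b) For every integer $N\ge2$, some graph has $\frac1{4N}\le\phi\le\frac1{2N}$ and $\phi\ge\frac1{18}\min\{k\sqrt\Lambda,\Lambda^{1/4}\}$.*

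*(c) Applying Lemma 2 recursively at each frequency, and keeping the best result, gives a full clustering with error at most $40\,\mathrm{err}(G)^{1/4}$.*

By Theorem 1(a), the lower bound in (b) applies to all local Laplacians. Part (c) should be compared with the $O(k\sqrt{\mathrm{err}(G)})$ guarantee of the recursive spectral algorithm in [16]. The proofs are in Appendix E.

## 6 Discussion

We have determined how Cheeger inequalities for cyclic structure depend on the number of clusters. Each bound below is tight up to constants in the range where it is less than one.

| Spectral quantity | Max-2-Lin$(k)$ | Directed graph clustering |
|---|---|---|
| Best frequency, $\Lambda$ | $k\sqrt\Lambda$ [16] | $\min\{k\sqrt\Lambda,\Lambda^{1/4}\}$ |
| Adaptive potential, $\lambda^\star$ | $\sqrt{\lambda^\star\log k}$ | $\sqrt{\lambda^\star\log\min\{k,2/\lambda^\star\}}$ |

There are two limitations. First, the objective does not force clusters to be balanced, and the $k$-free guarantees may use fewer than $k$ labels. This is necessary. In the example for Theorem 4(a), Lemma 3 shows that any clustering into $k$ parts of equal volume has error $\Omega(\min\{1,\sqrt{\varepsilon\log k}\})$. Second, computing $\lambda^\star$ requires a semidefinite program, and for a general group we find the best window by enumeration. Faster methods for both tasks would be useful.

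## Appendix A. Summary of notation

| Notation | Definition |
|---|---|
| $\Gamma,\ S,\ k$ | Label group, measurement set, order of the group |
| $\phi,\ \mathrm{err}$ | Optimal error of a partial labelling and of a full labelling |
| $\lambda_j,\ \Lambda$ | Bottom eigenvalue at frequency $j$, and its maximum over $j$ |
| $\lambda^\star$ | Bottom eigenvalue with the best potential |
| $m_u,\ f_{u,a},\ \varepsilon_e$ | Masses, frames, frame discrepancy along $e$ |
| $\delta_s(F),\ \Psi$ | Relative boundary of a window, isoperimetric profile |
| $B_\rho(\mu)$ | Gaussian quadrant probability (Appendix C.1) |

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

(a) Consider the instance on vertex set $\mathbb Z_k$ with an edge $a\to a+s$ of measurement $s$ for every $a\in\mathbb Z_k$ and $s\in S$. The labelling $\sigma_a=a$ satisfies it, so

$$
K=\{x:\ q_s(x_a,x_{a+s})=0\text{ for all }a,s\}
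$$

contains a nonzero vector. The forms are positive semidefinite, so $K$ is a linear subspace. It is invariant under cyclic translation and therefore contains an eigenvector of the translation. This vector has the form $x_a=\omega^{ja}\xi$, and we may take $\|\xi\|=1$.

Thus $(\xi,\omega^{js}\xi)$ lies in the kernel of $q_s$ for every $s\in S$. For scalars $z_u,z_v$, subtracting $z_u$ times this kernel vector gives

$$
q_s(z_u\xi,z_v\xi)=|z_v-\omega^{js}z_u|^2\,q_s(0,\xi)\le|z_v-\omega^{js}z_u|^2.
$$

Testing $\lambda_q(G)$ on vectors $(z_u\xi)_u$ proves $\lambda_q(G)\le\lambda_j(G)$.

(b) For each $j\in\mathbb Z_k$, choose $c_j\ne0$ with $jc_j\in\{0,1\}$ modulo $k$. This is possible because $j$ is either invertible or annihilated by a nonzero element. Let $G_j$ consist of two parallel unit edges $u\to v$, with measurements $0$ and $c_j$. Let $G$ be the disjoint union of the $G_j$.

Labelling both vertices of a component leaves at least one bad edge on volume four, and this can be attained. Labelling one vertex leaves two bad edges on volume two. Hence $\phi(G)=1/4$.

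If $jc_j=0$, then $\lambda_j(G)=0$. Otherwise, the vector $(1,e^{i\pi/k})$ supported on $G_j$ gives $\lambda_j(G)\le2(\pi/k)^2/4$. Finally, each of the $k$ components contributes a constant vector to the kernel of $L$. ∎

By continuity, the example can be made connected with light edges, changing all these quantities arbitrarily little.

### B.2 Proof of Lemma 1

The maximum defining $\lambda^\star$ is attained, since $\lambda_{\min}(W)\to-\infty$ when a traceless $W$ tends to infinity. Let $\mathcal X$ be the compact convex set of positive semidefinite matrices of trace one. By the minimax theorem,

$$
\lambda^\star=\max_W\min_{X\in\mathcal X}\langle\mathcal L+W,X\rangle
=\min_{X\in\mathcal X}\sup_W\langle\mathcal L+W,X\rangle .
$$

The supremum equals $\langle\mathcal L,X\rangle$ if every diagonal block of $X$ is a multiple of $I_k$, and is infinite otherwise. The matrices of the first kind are exactly those for which $D^{-1/2}XD^{-1/2}$ is the Gram matrix of vectors $\sqrt{m_u/k}\,f_{u,a}$, with frames $f$ and $\sum_ud_um_u=1$. When $m_u=0$, the frame at $u$ is arbitrary. Substituting into (3) gives (4). ∎

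## Appendix C. Proofs in the error analysis

### C.1 A Gaussian estimate

Let $X,Y$ be jointly Gaussian standard variables with correlation $\rho=\cos\alpha$, where $\alpha\in[0,\pi]$. For $\mu=\mathbb P(X>\tau)$, define $B_\rho(\mu)=\mathbb P(X>\tau,\ Y>\tau)$.

**Lemma 3.** *If $\tau\ge0$, then*

$$
\frac{\mu}{11}\min\Big\{1,\sqrt{(1-\rho)\log(1/\mu)}\Big\}
\le\mu-B_\rho(\mu)\le\frac{\alpha(1+\tau)\mu}{\sqrt{2\pi}} .
$$

*Proof.* The standard bounds on Mills' ratio give

$$
(1+\tau)\mu\le e^{-\tau^2/2}\le\sqrt{2\pi}\,(1+\tau)\mu. \tag{6}
$$

The derivative of $B_\rho(\mu)$ in $\rho$ is the bivariate normal density at $(\tau,\tau)$. Integrating from $\rho$ to $1$ and substituting a cosine yields

$$
\mu-B_\rho(\mu)=\frac{e^{-\tau^2/2}}{2\pi}\int_0^\alpha\exp\Big(-\frac{\tau^2}{2}\tan^2\frac y2\Big)\,dy .
$$

The integrand is at most one, which with (6) gives the upper bound.

For $y\le1/(1+\tau)$, the integrand is at least $e^{-1/2}$. Therefore

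$$
\mu-B_\rho(\mu)\ge\frac{e^{-1/2}}{2\pi}\,\mu\min\{1,\alpha(1+\tau)\}.
$$

Now $e^{-1/2}/(2\pi)>1/11$ and $\alpha^2\ge1-\rho$. Also, (6) gives $\log(1/\mu)\le\tau^2/2+\tau+1\le(1+\tau)^2$. ∎

### C.2 Rounding one edge

**Lemma 4.** *The sets (5) satisfy $\mathbb P(|T_u|=1)\ge1/4$ for every vertex. For every edge,*

$$
\mathbb P(s_eT_u\ne T_v)\le\delta_{s_e}(F)+\big(1+\sqrt{2\log r}\big)\sqrt{\varepsilon_e}.
$$

*Proof.* Put $p=1/(2r)$ and $s=s_e$. Given $g$, the $r$ Gaussians defining $T_u$ are independent. Hence

$$
\mathbb P(|T_u|=1)=rp(1-p)^{r-1}\ge1/4.
$$

Since $p\le e^{-\tau^2/2}/2$, we also have $\tau\le\sqrt{2\log r}$.

The symmetric difference of $sFg$ and $Fg$ has $2r\delta_s(F)$ elements. Each belongs to $sT_u\cup T_v$ with probability $p$. Together they contribute at most $\delta_s(F)$ to the failure probability.

Any other disagreement requires some $a\in Fg$ for which exactly one of $\langle Z,f_{u,a}\rangle$ and $\langle Z,f_{v,sa}\rangle$ exceeds $\tau$. The angle between these two unit vectors is at most $\frac\pi2\|f_{u,a}-f_{v,sa}\|$. By Lemma 3, the probability of this event for a given $a$ is at most

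$$
\sqrt{\pi/2}\,(1+\tau)\,p\,\|f_{u,a}-f_{v,sa}\|.
$$

Each $a\in\Gamma$ lies in $Fg$ with probability $r/k$, and $k^{-1}\sum_a\|f_{u,a}-f_{v,sa}\|\le\sqrt{2\varepsilon_e}$. These disagreements therefore contribute at most $\frac{\sqrt\pi}2(1+\tau)\sqrt{\varepsilon_e}$. ∎

### C.3 Proof of Theorem 2

For the left inequality, take a partial labelling $\sigma:U\to\Gamma$. Set $m_u=1/\mathrm{vol}(U)$ on $U$ and zero elsewhere. For $u\in U$, let $f_{u,a}$ be the basis vector of $\mathbb R^\Gamma$ indexed by $\sigma_u^{-1}a$.

Inside $U$, satisfied edges have $\varepsilon_e=0$ and the other edges have $\varepsilon_e=1$. Edges with exactly one endpoint in $U$ contribute $w_e/\mathrm{vol}(U)$ to (4). Thus $\lambda^\star\le2\,\mathrm{bad}(\sigma)/\mathrm{vol}(U)$. In particular, $\lambda^\star\le1$.

For the right inequality, take a minimizer of (4). Write $\lambda=\lambda^\star$ and $\bar m_e=\min\{m_u,m_v\}$. Since $\sum_ew_e(m_u+m_v)=1$, the Cauchy–Schwarz inequality gives

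$$
\sum_ew_e\bar m_e\le\frac12,\qquad
\sum_ew_e|m_u-m_v|\le\sqrt{2\lambda},\qquad
\sum_ew_e\bar m_e\sqrt{\varepsilon_e}\le\frac{\sqrt\lambda}2. \tag{7}
$$

Let $\nu$ be the law of $s_e$ when $e$ is drawn proportionally to $w_e\bar m_e$. If all these weights vanish, take any $\nu$. Choose a window $F$ of size $r$ with $\delta_\nu(F)+\sqrt{\lambda\log r}\le\Psi(\lambda)$.

Let $\sigma_t:U_t\to\Gamma$ be the result of the projection step at threshold $t$. By Lemma 4,

$$
\int_0^\infty\mathbb E\,\mathrm{vol}(U_t)\,dt\ge\frac14\sum_ud_um_u=\frac14 .
$$

An edge can be bad only if $t$ lies between $m_u$ and $m_v$, or if $t<\bar m_e$ and $s_eT_u\ne T_v$. Lemma 4 and (7) give

$$
\int_0^\infty\mathbb E\,\mathrm{bad}(\sigma_t)\,dt
\le\sqrt{2\lambda}+\tfrac12\delta_\nu(F)+\tfrac12\big(1+\sqrt{2\log r}\big)\sqrt\lambda .
$$

Every outcome satisfies $\mathrm{bad}(\sigma_t)\ge\phi\,\mathrm{vol}(U_t)$. Consequently,

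$$
\phi\le2\delta_\nu(F)+2\sqrt{2\lambda\log r}+(4\sqrt2+2)\sqrt\lambda\le13\,\Psi(\lambda),
$$

where the last step uses $\sqrt\lambda\le\Psi(\lambda)/\sqrt{\log2}$ from (2). ∎

### C.4 Proof of Theorem 3

The frames constructed in C.3 from an optimal full labelling show that $\hat\varepsilon\le\mathrm{err}(G)$.

Fix an edge, and consider the first round in which $T_u$ or $T_v$ is a singleton. If $s_eT_u=T_v$ in that round, both endpoints receive their labels and the edge is satisfied. The rounds are independent, and each has this stopping property with probability at least $1/4$. The edge is therefore violated with probability at most $4\,\mathbb P(s_eT_u\ne T_v)$.

By Lemma 4 and Jensen's inequality, the expected error is at most

$$
4\delta_\nu(F)+4\big(1+\sqrt{2\log|F|}\big)\sqrt{\hat\varepsilon}
\le\Big(4\sqrt2+\frac4{\sqrt{\log2}}\Big)\Psi(\hat\varepsilon)
\le11\,\Psi(\mathrm{err}(G)).\qquad∎
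$$

### C.5 Proof of Corollary 1

Suppose $S=\Gamma$. The windows of size $1$ and $k$ give $\Psi(\varepsilon)\le\min\{1,\sqrt{\varepsilon\log k}\}$. For uniform $\nu$, a window of size $r$ has $\delta_\nu=1-r/k$. If $r\le k/2$, this is at least $1/2$. Otherwise $r\ge2$ and $r^2\ge k$, so $\log r\ge\frac12\log k$. Hence $\Psi(\varepsilon)\ge\frac12\min\{1,\sqrt{\varepsilon\log k}\}$.

Now let $\Gamma=\mathbb Z_k$ and $S=\{1\}$. The full window has value $\sqrt{\varepsilon\log k}$ in (1). A proper window of size $r$ has $\delta_1\ge1/r$, with equality for an interval. Put $y=2/\varepsilon$.

For the upper bound, use the full window if $k\le y$, and an interval of size $\lceil1/\varepsilon\rceil\le y$ otherwise. This gives $\Psi(\varepsilon)\le3\sqrt{\varepsilon\log\min\{k,y\}}$.

For the lower bound, consider a proper window. If $r\ge y^{1/4}$, then $\sqrt{\varepsilon\log r}\ge\frac12\sqrt{\varepsilon\log y}$. Otherwise $1/r\ge y^{-1/4}\ge\frac12\sqrt{\varepsilon\log y}$, because $\log y\le\sqrt y$. ∎

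## Appendix D. Proof of optimality

### D.1 From label frequencies to a window

**Lemma 5.** *Let $\gamma\in(0,1]$ and $\rho=1-\gamma$, and let $\nu$ attain the maximum in $\Psi(\gamma)$. Let $(\mu_a)_{a\in\Gamma}$ be nonnegative with sum $M\le1$. Suppose that, for some $\eta\ge0$, numbers $c_{s,a}$ satisfy*

$$
c_{s,a}\le\min\{\mu_a,\mu_{sa}\},\qquad
c_{s,a}\le\tfrac12\big(B_\rho(\mu_a)+B_\rho(\mu_{sa})\big)+\eta .
$$

*Then $Q:=M-\mathbb E_{s\sim\nu}\sum_ac_{s,a}$ is at least $M\Psi(\gamma)/23-k\eta$.*

*Proof.* Let $F_t=\{a:\mu_a>t\}$. All integrals below are over $0<t<\max_a\mu_a$, so $\int|F_t|\,dt=M$. The first hypothesis gives

$$
Q\ge\mathbb E_s\sum_a(\mu_a-\mu_{sa})_+=\int|F_t|\,\delta_\nu(F_t)\,dt. \tag{8}
$$

Put $\psi(r)=\min\{1,\sqrt{\gamma\log r}\}$. The $i$-th largest frequency satisfies $\mu_{(i)}\le1/i$. Apply Lemma 3 for $i\ge2$, and use $\psi(1)=0$ for $i=1$. The second hypothesis then gives

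$$
Q+k\eta\ge\sum_a\big(\mu_a-B_\rho(\mu_a)\big)
\ge\frac1{11}\sum_i\mu_{(i)}\psi(i)
=\frac1{11}\int\sum_{i\le|F_t|}\psi(i)\,dt .
$$

For $1\le i\le r$, we have $\psi(i)+\psi(r+1-i)\ge\psi(i(r+1-i))\ge\psi(r)$. Thus $\sum_{i\le r}\psi(i)\ge r\psi(r)/2$, and

$$
22(Q+k\eta)\ge\int|F_t|\,\psi(|F_t|)\,dt. \tag{9}
$$

By the choice of $\nu$ and the bound $\Psi\le1$, every window satisfies $\delta_\nu(F)+\psi(|F|)\ge\Psi(\gamma)$. Adding (8) and (9) proves the lemma. ∎

For the rest of this appendix, set $\gamma=\varepsilon/2$, and take $\rho$ and $\nu$ as in Lemma 5.

### D.2 Proof of Theorem 4(a)

We use Borell's theorem [2]. If $x,x'$ are $\rho$-correlated standard Gaussian vectors, $\rho\ge0$, and $A$ has Gaussian measure $\mu$, then $\mathbb P(x\in A,\ x'\in A)\le B_\rho(\mu)$. The noise operator is positive semidefinite, so sets $A,A'$ of measures $\mu,\mu'$ satisfy

$$
\mathbb P(x\in A,\ x'\in A')\le\tfrac12\big(B_\rho(\mu)+B_\rho(\mu')\big). \tag{10}
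$$

**Construction.** Let $x=(x_a)_{a\in\Gamma}$ consist of independent standard Gaussian vectors in $\mathbb R^R$, and let $x'$ be a $\rho$-correlated copy. Draw $s\sim\nu$ and define $y_{sa}=x'_a$.

Fix a finite net of the compact space of frames in $\mathbb R^R$. Let $P(x)$ be the net point nearest to the Gram–Schmidt orthonormalization of $x$. Our instance is the law of the edge $P(x)\to P(y)$ with measurement $s$. Its vertices are the net points that occur with positive probability, and its total edge weight is one.

**Eigenvalue.** Assign to each vertex the frame that it represents, with mass $1/2$. Lemma 1 gives $\lambda^\star\le\mathbb E\,\varepsilon_e$.

As $R\to\infty$, the orthonormalized vectors differ from $x_a/\sqrt R$ by $o(1)$ in probability, and likewise for $y$. Also $\langle x_a,y_{sa}\rangle/R\to\rho$. By bounded convergence, a large $R$ and a fine net give $\mathbb E\,\varepsilon_e\le2\gamma=\varepsilon$.

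**Labellings.** Fix a partial labelling $\sigma$ with domain $U$. Let $A_a$ be the set of $x$ such that $P(x)$ has label $a$. Let $\mu_a$ be its Gaussian measure and $M=\sum_a\mu_a$. Both $x$ and $y$ are standard Gaussian, so $\mathrm{vol}(U)=2M$.

Put $c_{s,a}=\mathbb P(x\in A_a,\ y\in A_{sa}\mid s)$. Permuting coordinates preserves Gaussian measure, so (10) shows that Lemma 5 applies with $\eta=0$. The quantity $Q$ is the weight of unsatisfied edges whose tail lies in $U$. Hence $\mathrm{bad}(\sigma)\ge M\Psi(\gamma)/23$, and by (2),

$$
\phi\ge\Psi(\gamma)/46\ge\Psi(\varepsilon)/75.\qquad∎
$$

### D.3 Proof of Theorem 4(b)

A Unique Games instance is a distribution on the edges $(p,b)$ of a bipartite graph, with permutations $\pi_{pb}$ of $[R]$. An assignment $\ell$ satisfies $(p,b)$ if $\pi_{pb}(\ell(b))=\ell(p)$. The conjecture states that, for every $\beta>0$, there is an $R$ for which it is NP-hard to distinguish value at least $1-\beta$ from value at most $\beta$.

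Let $x$ be uniform on $\Gamma^R$. Obtain $x'$ by resampling each coordinate independently with probability $\gamma$. Write $\mathrm{Stab}(f)=\mathbb E f(x)f(x')$. Let $\mathrm{Inf}^{\le d}_i(f)$ be the sum of the squared norms of the Efron–Stein components of $f$ that involve coordinate $i$ and have degree at most $d$.

We use the Majority Is Stablest theorem [17]. For every $\eta>0$ there are $d$ and $\zeta>0$, depending only on $k,\rho,\eta$, such that every $f:\Gamma^R\to[0,1]$ satisfies

$$
\max_i\mathrm{Inf}^{\le d}_i(f)\le\zeta
\quad\Longrightarrow\quad
\mathrm{Stab}(f)\le B_\rho(\mathbb Ef)+\eta. \tag{11}
$$

Choose $\eta$ with $k\eta\le\Psi(\gamma)(1/23-1/25)$. Then choose $\beta<\min\{\gamma/2,\ \zeta^2/(8kd)\}$.

**Construction.** The vertices are the pairs $(b,x)$ with $x\in\Gamma^R$. Draw $p$ from its marginal, two conditionally independent neighbors $b,b'$, a pair $x,x'$ as above, and $s\sim\nu$. Our instance is the law of the edge

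$$
(b,\ x\circ\pi_{pb})\longrightarrow(b',\ (sx')\circ\pi_{pb'})
$$

with measurement $s$. Here $s$ acts coordinatewise and $(x\circ\pi)_j=x_{\pi(j)}$. The instance has polynomial size. The strict inequalities below allow its weights to be rounded to rationals.

**Completeness.** Given $\ell$ of value at least $1-\beta$, set $\sigma(b,x)=x_{\ell(b)}$. The sampled edge is satisfied if both game edges are satisfied and coordinate $\ell(p)$ is not resampled. Thus $\mathrm{err}\le\gamma+2\beta<\varepsilon$.

**Soundness.** Suppose a labelling $\sigma$ has error less than $\Psi(\gamma)/50$. Define

$$
f_{b,a}(x)=\mathbb 1\{\sigma(b,x)=a\},\qquad
g_{p,a}(x)=\mathbb E_{b\mid p}\,f_{b,a}(x\circ\pi_{pb}).
$$

Fix $p$, and put $\mu_a=\mathbb Eg_{p,a}$ and $c_{s,a}=\mathbb E\,g_{p,a}(x)\,g_{p,sa}(sx')$. Then $\sum_a\mu_a=1$, and the error conditional on $p$ is $1-\mathbb E_s\sum_ac_{s,a}$.

The functions take values in $[0,1]$, so $c_{s,a}\le\min\{\mu_a,\mu_{sa}\}$. The noise operator is positive semidefinite and commutes with translation, so

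$$
c_{s,a}\le\tfrac12\big(\mathrm{Stab}(g_{p,a})+\mathrm{Stab}(g_{p,sa})\big).
$$

If all the functions $g_{p,a}$ have low-degree influences at most $\zeta$, then (11) and Lemma 5 make the conditional error at least $\Psi(\gamma)/25$. Therefore, with probability at least $1/2$ over $p$, some pair $(a,i)$ has $\mathrm{Inf}^{\le d}_i(g_{p,a})>\zeta$. For each such $p$, set $\ell(p)=i$.

Influence is convex and at most one. Hence, with conditional probability at least $\zeta/2$, a neighbor $b$ of such a $p$ satisfies

$$
\mathrm{Inf}^{\le d}_{\pi_{pb}^{-1}(i)}(f_{b,a})\ge\zeta/2.
$$

For each $b$, list the coordinates that have low-degree influence at least $\zeta/2$ on some $f_{b,a}$. The low-degree influences of one function sum to at most $d$, so the list has at most $2kd/\zeta$ entries. Choose $\ell(b)$ uniformly from the list, or arbitrarily if it is empty.

The expected value of this assignment is at least $\zeta^2/(8kd)>\beta$. A game of value at most $\beta$ therefore gives $\mathrm{err}\ge\Psi(\gamma)/50>\Psi(\varepsilon)/75$. ∎

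## Appendix E. Proofs for Section 5

### E.1 Proof of Lemma 2

Let $x$ attain $\lambda=\lambda_j$, normalized so that the masses $m_u=|x_u|^2$ satisfy $\sum_ud_um_u=1$. For an edge with $\bar m_e=\min\{m_u,m_v\}>0$, choose $\Delta_e\in[-\pi,\pi]$ such that

$$
\arg x_v-\arg x_u\equiv\theta+\Delta_e\pmod{2\pi}.
$$

Then

$$
|x_v-e^{i\theta}x_u|^2=(|x_u|-|x_v|)^2+4|x_u||x_v|\sin^2(\Delta_e/2).
$$

Since $|\sin(\Delta_e/2)|\ge|\Delta_e|/\pi$, the first two bounds in (7) hold, together with

$$
\sum_ew_e\bar m_e|\Delta_e|\le\frac{\pi\sqrt\lambda}{2\sqrt2}.
$$

Rotate all entries of $x$ by a common uniform angle, and let $\alpha_u\in[0,2\pi)$ be the new arguments. Draw $z$ uniformly from $[0,1)$ and set

$$
\sigma_u=\lfloor\alpha_u/\theta+z\rfloor\bmod k
\qquad\text{on }U_t=\{u:m_u>t\}.
$$

Except with probability $|\theta+\Delta_e|/(2\pi)$, we have $\alpha_v-\alpha_u=\theta+\Delta_e$. In that case, the two integer parts differ by exactly one except with probability at most $|\Delta_e|/\theta$. Since $\theta\le\pi$, an edge inside $U_t$ is violated with probability at most

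$$
\frac\theta{2\pi}+\frac{3|\Delta_e|}{2\theta}.
$$

If $j=1$, changing an argument by $2\pi$ changes its integer part by $k$. This does not affect the label, so the first term is absent.

We have $\int_0^\infty\mathrm{vol}(U_t)\,dt=1$. Integrating the bad weight as in C.3 shows that some outcome has ratio at most

$$
\sqrt{2\lambda}+\frac\theta{4\pi}+\frac{3\pi\sqrt\lambda}{4\sqrt2\,\theta}
\le\frac\theta{4\pi}+\frac{7\sqrt\lambda}\theta .
$$

Up to a global shift of labels, an outcome is determined by the threshold, the position of the cut on the circle, and the rounding offset. Each has $O(|\mathcal V|)$ relevant choices, so all outcomes can be examined in polynomial time. ∎

### E.2 Proof of Theorem 5

(a) The left inequality was shown in Section 2.1, and it implies $\Lambda\le2$. Lemma 2 with $j=1$ gives $\phi\le7k\sqrt\Lambda/(2\pi)\le2k\sqrt\Lambda$.

For $\Lambda>0$, let $\theta$ be the smallest multiple of $2\pi/k$ that is at least $\Lambda^{1/4}$. Either $\theta=2\pi/k$, or $\theta<2\Lambda^{1/4}<\pi$. In both cases Lemma 2 gives $\phi\le8\Lambda^{1/4}$.

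(b) Put $r=\min\{k,N\}$ and fix $j\in\mathbb Z_k$. Among the points $0,\ j/k,\dots,(r-1)j/k$ of $\mathbb R/\mathbb Z$, two are within distance $1/r$. Hence some $\ell\in\{1,\dots,r-1\}$ has $\mathrm{dist}(\ell j/k,\mathbb Z)\le1/r$.

Choose $n_j\in\{N+1,N+2\}$ with the parity of $\ell$. Let $G_j$ be a cycle of $n_j$ unit edges, with $\ell$ more edges oriented clockwise than counterclockwise. Let $G$ be the disjoint union of the $G_j$.

Since $\ell\not\equiv0\pmod k$, a full labelling of $G_j$ has a bad edge, and some full labelling has exactly one. A labelling of a nonempty proper subset has a boundary edge. It follows that $\phi(G)=\min_j1/(2n_j)$, which lies between $1/(4N)$ and $1/(2N)$.

At frequency $j$, the total phase mismatch around $G_j$ is at most $2\pi/r$. Spreading it evenly over the edges gives a vector with unit entries on $G_j$ and Rayleigh quotient at most $2\pi^2/(rn_j)^2$. Therefore $\Lambda\le2\pi^2/(rN)^2$.

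If $r=k$, then $k\sqrt\Lambda\le4.5/N$. If $r=N$, then $\Lambda^{1/4}\le2.2/N$. In both cases $\min\{k\sqrt\Lambda,\Lambda^{1/4}\}\le18\phi$.

(c) We use the recursion of [19]. Apply Lemma 2, delete the labelled vertices and their edges, and repeat. Vertices that become isolated receive arbitrary labels.

Let $\varepsilon=\mathrm{err}(G)$ and normalize $w(\mathcal E)=1$. If $\varepsilon=0$, frequency $j=1$ creates no bad edge. Otherwise, let $\theta=2\pi j/k$ be the smallest multiple of $2\pi/k$ that is at least $\varepsilon^{1/4}$.

When the remaining edges have weight $y$, the remaining graph has $\mathrm{err}\le\varepsilon/y$, and hence $\lambda_j\le2\varepsilon/y$. Lemma 2 gives a partial labelling with ratio at most

$$
\varepsilon^{1/4}\Big(\frac1{2\pi}+7\sqrt{2/y}\Big).
$$

The step deletes edges of total weight at least half the volume of the labelled set. The displayed bound decreases in $y$, so the total bad weight is at most

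$$
2\varepsilon^{1/4}\int_0^1\Big(\frac1{2\pi}+7\sqrt{2/y}\Big)\,dy\le40\,\varepsilon^{1/4}.\qquad∎
$$
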